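# The Exact Price of Learning without Ruin in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent that acts in an unknown Markov decision process (MDP), cannot reset, and is ruined if its cumulative reward falls to $-B$. The one-state case is the survival bandit problem, posed as an open problem at COLT 2019. Earlier work found Pareto-optimal policies for independent arms. We determine the whole set of achievable failure exponents, for structured classes of MDPs as well as bandits. A profile of exponents is achievable exactly when every geometric mixture of the candidate models admits a reach-avoid certificate at all rates below the averaged exponent. As a consequence, with $S$ states, $A$ actions and arbitrary bounded rewards, one policy attains a fraction $1/(S(A-1)+1)$ of the exponent of a controller that knows the model. This fraction is optimal. We also prove a finite-budget bound whose overhead is polynomial and does not involve the diameter or the mixing time.

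## 1 Introduction

Regret bounds in reinforcement learning (RL) let an agent recover from early losses. Many agents do not have this option. A fund stops trading when its capital is spent, and a trial is halted once it has done too much harm. Such an agent must pay for exploration from the same reserve that protects it against bad luck.

Perotto et al. (2019) formalized this as the *survival bandit* problem and asked how to play it optimally. Riou, Honda and Sugiyama (2024) showed that no policy is best on all instances, and constructed Pareto-optimal policies for independent arms. Two basic questions remain. Which trade-offs between instances are possible? And how much larger must the reserve be because the system is unknown, when that system has states?

We answer both questions on the exponential scale of the failure probability. Our starting point is the *reach-avoid supermartingale* (RASM) of Žikelić, Lechner, Henzinger and Chatterjee (2023). This is a nonnegative function that starts low, is high on unsafe states, and strictly decreases in expectation before the target is reached. The ratio of its levels bounds the probability of failure, and the strict decrease absorbs the error of checking it only on a grid. An RASM concerns one known system. We construct a function of the history which, after division by the likelihood of the true model, is an RASM whichever candidate model is true.

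**Contributions.**

1. We characterize the achievable failure exponents for classes of MDPs with a finite reward set. The class may be any finite class, or any infinite class in which the agent cannot idle at zero reward (Theorem 1).
2. We show that not knowing the model costs a factor of exactly $S(A-1)+1$ in the exponent, in the worst case over all MDPs with bounded rewards (Theorem 2).
3. We give a finite-budget bound that is uniform over MDPs (Theorem 3).

The policies in the first two results need neither the budget nor a horizon. They can also be made to inherit the long-run reward of any consistent learner.

## 2 Related Work

**Survival bandits** The closest work is Riou, Honda and Sugiyama (2024). For independent arms with rewards in $\{-1,0,1\}$, they prove a lower bound on the ruin probability and match it by dividing the budget among the arms. For such bandits, the factor in Theorem 2 is already implicit in their results. Perotto et al. (2021) study rewards in $\{-1,1\}$. Dividing the budget can be strictly suboptimal for structured classes (Section 6). In an MDP, dividing it among the stationary policies would create $A^S$ accounts.

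**Known systems** Exponential supermartingales for ruin go back to Lundberg (see Asmussen and Albrecher 2010). Controlled versions appear in solvency games (Berger et al. 2008) and one-counter MDPs (Brázdil et al. 2013). The spectral radius criterion that we use for a single model comes from risk-sensitive control (Howard and Matheson 1972). These works, like Žikelić et al. (2023), take the dynamics as given.

**Conservative exploration** Wu et al. (2016) and Garcelon et al. (2020) keep the cumulative reward above a baseline by falling back on a given safe policy. We assume no such policy. Worst-case regret in communicating MDPs grows with the diameter (Jaksch, Ortner and Auer 2010), whereas our factor does not.

**Complexity of interactive learning** Our criterion quantifies over priors, as do the information ratio (Russo and Van Roy 2016) and the Bayesian form of the decision-estimation coefficient (Foster et al. 2021). Trade-offs between exponents also arise in fixed-budget identification (Komiyama, Tsuchiya and Honda 2022). Our policy uses the exponential-weights form of approachability (Blackwell 1956; Freund and Schapire 1997). Geometric mixtures are classical in hypothesis testing (Chernoff 1952). Covering all occupation measures by a single one is the idea behind coverability (Xie et al. 2023).

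## 3 Preliminaries

Fix a set $\mathcal S$ of $S$ states and a set $\mathcal A$ of $A\ge2$ actions. A *model* $M$ assigns to each pair $(s,a)$ a joint law of the next state and a reward in $[-1,1]$. The agent observes both. A *policy* $\sigma$ chooses actions from the history, possibly at random. A *rule* is a map $\pi:\mathcal S\to\mathcal A$. We write $X_t$ for the sum of the first $t$ rewards.

**Reach-avoid problem** The agent must reach every level of wealth while avoiding ruin. For a budget $B>0$, its failure probability is
$$\psi^\sigma_M(B)=\max_{s\in\mathcal S}\Big(1-\mathbb P^\sigma_{M,s}\big[X_t>-B\text{ for all }t,\ \sup_tX_t=\infty\big]\Big).$$
We take the worst initial state because no learner can reliably avoid an unknown irreversible trap. Under this convention, a model with a losing trap is hopeless for an informed controller too.

Let $\mathcal M$ be a class of models. A profile $E:\mathcal M\to[0,\infty]$ is *achievable* if there are policies $\sigma_B$ such that
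$$\liminf_{B\to\infty}-\frac1B\log\psi^{\sigma_B}_M(B)\ge E(M)\qquad\text{for all }M\in\mathcal M.$$

**Edges and weights** When rewards lie in a finite set, an *edge* is a tuple $e=(s,a,s'_e,r_e)$. We write $\mathrm{Ed}(s,a)$ for the edges leaving $(s,a)$, and $M(e)$ for the probability of $e$ given $(s,a)$. For nonnegative weights $G$ on edges, put
$$G[\theta](e)=G(e)e^{-\theta r_e},\qquad G_\pi(s,s')=\sum_rG(s,\pi(s),s',r),\qquad \varrho(G)=\min_\pi\rho(G_\pi),$$
where $\rho$ is the spectral radius. For a model with general rewards, $M[\theta]_\pi$ is defined by the corresponding expectation.

**Assumptions** A model *can idle* if some rule has a recurrent class in which every cycle of positive-probability edges has total reward zero. For a bandit, this means that some arm always pays zero. A class is *regular* if its models share a finite reward set, and either the class is finite or none of its models can idle. Only Theorem 1 assumes regularity. We never assume connectivity or a common support.

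## 4 Theoretical Results

**Mixture certificates** A *prior* $\lambda$ is a finitely supported distribution on models with a common finite reward set. Its geometric mixture is
$$W_\lambda(e)=\prod_{M:\lambda_M>0}M(e)^{\lambda_M}.$$
By the AM–GM inequality, $W_\lambda$ has mass at most one on each $\mathrm{Ed}(s,a)$. Mass is lost exactly where the models disagree, that is, where acting is informative.

**Definition 1.** A *certificate for $\lambda$ at rate $\theta>0$* is a rule $\pi$ with a function $h:\mathcal S\to[1,\infty)$ such that
$$\sum_{e\in\mathrm{Ed}(s,\pi(s))}W_\lambda(e)\,e^{-\theta r_e}\,h(s'_e)\le h(s)-1\qquad\text{for all }s.$$
Let $\Gamma(\lambda)$ be the supremum of the rates that admit a certificate, or $0$ if there are none. For a single model $M$, with arbitrary bounded rewards, we write $\gamma(M)$ for this quantity.

A certificate exists if and only if $\varrho(W_\lambda[\theta])<1$ (Appendix A).

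**Comparison to RASMs** For a single model, consider $V(s,x)=h(s)e^{-\theta x}/\max h$. It is at most $1$ initially and at least $e^{\theta B}/\max h$ at ruin. Below any target level $K$, it decreases in expectation by at least $e^{-\theta K}/\max h$. These are the RASM conditions, and they give $\psi^\pi_M(B)\le(\max h)e^{-\theta B}$. Together with the lower bound in Appendix C, this shows that $\gamma(M)$ is the best exponent of a controller that knows $M$. For a mixture, the decrease may come from reward, from information, or from both.

**The achievable exponents** Mixture certificates are both necessary and sufficient for learning.

**Theorem 1.** *Let $\mathcal M$ be a regular class.*

*(a) For every policy $\sigma$, prior $\lambda$ and budget $B$,*
$$\prod_M\psi^\sigma_M(B)^{\lambda_M}\ge e^{-\Gamma(\lambda)(B+1)}.$$

*(b) A profile $E$ is achievable if and only if*
$$\sum_M\lambda_ME(M)\le\Gamma(\lambda)\qquad\text{for every prior }\lambda\text{ on }\mathcal M.\tag{1}$$
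*In that case one policy, independent of $B$, achieves it.*

Complete proofs are in the Appendix. For (a), the absence of a certificate yields a function that satisfies the opposite inequality for every action. We follow this function until ruin and apply Hölder's inequality. For (b), Section 5 combines the certificates of all mixtures into one policy.

**The price of not knowing the model** From now on, let
$$\kappa=S(A-1)+1.$$

**Theorem 2.** *One policy achieves the profile $E(M)=\gamma(M)/\kappa$ on the class of all models with rewards in $[-1,1]$. Conversely, for every $\gamma_0>0$ there are $\kappa$ models with $\gamma(M)=\gamma_0$ such that, for every policy $\sigma$ and every $B$, one of them has $\psi^\sigma_M(B)\ge e^{-\gamma_0(B+1)/\kappa}$.*

Thus, for a small failure probability $\delta$, an informed controller needs a budget of about $\log(1/\delta)/\gamma(M)$. A learner needs $\kappa$ times as much in the worst case, and asymptotically never more. The main step is the following inequality.

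**Proposition 1.** *For every finite set of real rewards and every prior $\lambda$, we have $\sum_M\lambda_M\gamma(M)\le\kappa\,\Gamma(\lambda)$.*

To prove it, we turn a missing certificate into a model in which no rule gains. The normalized occupation measures of that model form a polytope of dimension at most $\kappa-1$. The centroid of this polytope gathers, against every candidate model at once, at least $1/\kappa$ of the largest possible evidence per unit of loss.

**Finite budgets** The guarantee also has a form that is uniform over models.

**Theorem 3.** *There is a universal polynomial $P$ with the following property. For every $\varepsilon\in(0,1/2]$ there is a policy $\sigma$ such that*
$$\psi^\sigma_M(B)\le\exp\big(P(S,A,1/\varepsilon)-\theta B\big)$$
*for all $B$, all models $M$ and all $\theta\in[\varepsilon,1/\varepsilon]$ that satisfy $\varrho(M[\kappa\theta])\le e^{-4\varepsilon\kappa\theta}$.*

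The hypothesis holds whenever an informed controller could attain the exponent $\kappa\theta$ while paying a fee of $4\varepsilon$ per step. The policy does not need to know $\theta$.

## 5 Learning Policies that Avoid Ruin

We encode a model $M$ and a desired rate $\theta$ by the vector $x(e)=\log M(e)-\theta r_e$. For a path $\omega$, let $x(\omega)$ be the sum of $x$ over its edges. Under a deterministic policy, $\mathbb E_M[e^{-\theta X_t}]$ is the sum of $e^{x(\omega)}$ over the paths of length $t$ that follow the policy. Convex combinations of these vectors correspond to geometric mixtures.

Let $Z$ be a nonempty set of edges, and call a path that uses only these edges a *$Z$-path*. Fix $L\ge1$, a nonempty set $\mathcal X\subseteq[-L,L]^Z$, a number $c\in(0,1]$ and a block length $\ell$. We require:

> **(H)** For every $x\in\operatorname{conv}\mathcal X$ there is a rule $\pi_x$ such that, from every state, the $Z$-paths of length $\ell$ that follow $\pi_x$ satisfy $\sum_\omega e^{x(\omega)}\le e^{-3c\ell}$.

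**Model space discretization** Split $[-L,L]^Z$ into cells of side at most $c$, and pick a point of $\mathcal X$ in each cell that meets $\mathcal X$. This gives points $x_1,\dots,x_N$ with $N\le(3L/c)^{|Z|}$. As in the verifier of Žikelić et al. (2023), strict decrease pays for the mesh. Here the grid covers models instead of states.

**Learner** Put $p=2c/(\ell L^2)$.

> **Algorithm 1.** At the start of each block, with $\omega$ the path so far:
> 1. Set $w_j\propto e^{p\,x_j(\omega)}$, normalized to sum to one.
> 2. Form $\bar x=\sum_jw_jx_j$.
> 3. Follow $\pi_{\bar x}$ for $\ell$ steps.

**Proposition 2.** *Assume (H). For every $x\in\mathcal X$, every initial state and every $t$, the $Z$-paths of length $t$ that follow Algorithm 1 satisfy*
$$\sum_\omega e^{x(\omega)}\le Ce^{-ct},\qquad C=N^{1/p}\big(|Z|e^{L+1}\big)^\ell.$$

**A common certificate** The proof uses the function
$$\Psi(\omega)=\Big(\frac1N\sum_{j=1}^Ne^{p\,x_j(\omega)}\Big)^{1/p}.$$
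Suppose that $(M,\theta)$ is encoded by a point of $\mathcal X$. On $Z$-paths put $V=e^{ct}\Psi(\omega)/\mathbb P_M[\omega]$, and put $V=0$ elsewhere. Then $V$ starts at $1$, is at least $N^{-1/p}e^{-\theta X_t}$ on $Z$-paths, and contracts in expectation by $e^{-c\ell}$ per block. It therefore acts as an RASM for $M$, although the learner never identifies $M$.

**One policy for all budgets** Finally, we run increasingly accurate policies in sequence. Between them, we give trial periods to an arbitrary policy $\mathcal L$.

**Proposition 3.** *Let policies $\sigma_k$ and constants $C_k\ge1$, $c_k>0$ be given for $k\ge2$, and let $\mathcal L$ be any policy. There is a policy $\sigma$ with the following properties.*

*(a) Suppose that $M$ and $\theta>0$ satisfy, for all sufficiently large $k$,*
$$\mathbb E^{\sigma_k}_{M,s}[e^{-\theta X_t}]\le C_ke^{-c_kt}\qquad\text{for all }s,t.\tag{2}$$
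*Then $\psi_M^\sigma(B)=O(e^{-\theta B})$.*

*(b) Suppose that in $M$, from every state, $\mathcal L$ has $\liminf_t X_t/t>0$ almost surely. Then, when ruin is ignored, $\sigma$ almost surely ends by running one copy of $\mathcal L$ forever.*

In particular, suppose that $\mathcal L$ almost surely attains the optimal average reward, and that this reward is positive. Then the policies of Theorems 1 and 2 attain it whenever they survive.

## 6 Examples

**The factor $\kappa$ is necessary** Number the states $1,\dots,S$. In each state $s<S$, one action moves to $s+1$ with reward $0$. Each of the remaining $\kappa$ state-action pairs is an *arm*, which pays $\pm1$ and returns to state $1$. Choose $u+v=1$ with $u/v=e^{\gamma_0}$. In model $M_j$, arm $j$ pays $+1$ with probability $u$, and every other arm does so with probability $v$.

The state graph of a rule has exactly one cycle, which passes through one arm. The spectral radius is below one exactly when the weight of that cycle is. For arm $j$ in $M_j$, the weight is $ue^{-\theta}+ve^\theta$, and for the other arms it exceeds one. Hence $\gamma(M_j)=\gamma_0$.

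Under the uniform prior $\lambda$, every arm has weight
$$ve^{\gamma_0/\kappa-\theta}+ue^{\theta-\gamma_0/\kappa}.$$
This is below one exactly when $e^{\theta-\gamma_0/\kappa}\in(v/u,1)$. So $\Gamma(\lambda)=\gamma_0/\kappa$, and Theorem 1(a) gives the converse part of Theorem 2.

**Dividing the budget can be suboptimal** Two arms pay $\pm1$. Their log-odds are $\gamma_1>\gamma_2>0$, in unknown order. Any fixed division of the budget has exponent at most $\theta_0=(\gamma_1+\gamma_2)/2$ in one of the two models.

Under any prior, some arm is the better one with probability $w\ge1/2$. Its mixture weights $u,v$ satisfy $u+v\le1$ and $\log(u/v)=w\gamma_1+(1-w)\gamma_2\ge\theta_0$. The strictly convex function $ue^{-\theta}+ve^\theta$ equals $u+v$ at both $0$ and $\log(u/v)$. It is therefore below one at $\theta_0$: by strict convexity if $w>1/2$, and because $u+v<1$ if $w=1/2$. By compactness, $\inf_\lambda\Gamma(\lambda)>\theta_0$. Theorem 1 now gives a policy whose exponent exceeds $\theta_0$ in both models.

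## 7 Conclusion

Reach-avoid certificates for geometric mixtures determine which failure exponents a learner can achieve. For tabular MDPs, the price of learning is exactly $S(A-1)+1$. These results are sharp in the exponent, but they do not identify the optimal failure probability at a fixed budget. Our policy also uses an exponentially large grid, and we do not know whether a polynomial-time policy attains the same factor.

# Appendix

## A Overview of Matrix and Convexity Tools

We write $\|\cdot\|$ for the maximum absolute row sum. We use the following classical facts.

- On nonnegative matrices, the spectral radius is continuous and monotone in the entries. It equals the largest radius of a strongly connected block.
- If $Gh\le\alpha h$ for a nonnegative matrix $G$ and a positive vector $h$, then $\rho(G)\le\alpha$.
- An irreducible substochastic matrix of radius one is stochastic.
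- The map $\theta\mapsto\rho(G[\theta]_\pi)$ is log-convex or identically zero (Kingman 1961). On an irreducible block it is real analytic, because the Perron root is simple.
- *Centroid inequality* (see Bonnesen and Fenchel 1934). If $f$ is affine and nonnegative on a compact convex set of dimension $n$ with centroid $\mu^\circ$, then $\max f\le(n+1)f(\mu^\circ)$.

If $\rho(G_\pi)<1$, then $h=\sum_{n\ge0}G_\pi^n\mathbf 1$ satisfies $h\ge\mathbf1$ and $G_\pi h=h-\mathbf1$. Conversely, a certificate forces the radius below one. Since $\rho((W_\lambda)_\pi)\le1$ for every rule, log-convexity gives
$$\varrho(W_\lambda[\theta])<1\ \text{ if }0<\theta<\Gamma(\lambda),\qquad\varrho(W_\lambda[\theta])\ge1\ \text{ if }\theta>\Gamma(\lambda).\tag{3}$$
By continuity, $\varrho(W_\lambda[\theta])\le1$ for all finite $\theta\in[0,\Gamma(\lambda)]$.

**Lemma 1.** *If $\varrho(G)\ge1$, there is $h:\mathcal S\to[0,1]$ with $\max h=1$ and*
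$$\sum_{e\in\mathrm{Ed}(s,a)}G(e)h(s'_e)\ge h(s)\qquad\text{for all }s,a.$$

*Proof.* Let $(Fh)(s)$ be the minimum over $a$ of the left side. For $\eta>0$, apply Brouwer's theorem to the normalization of $h\mapsto Fh+\eta\mathbf1$ on the simplex. This gives a positive probability vector $h_\eta$ with $Fh_\eta+\eta\mathbf1=\alpha h_\eta$. A minimizing rule has $G_\pi h_\eta\le\alpha h_\eta$, so $\alpha\ge1$. Take a limit point as $\eta\to0$ and rescale. ∎

**Lemma 2.** *If an $S\times S$ matrix has $\rho(G)\le1$ and $\|G\|\le U$ with $U\ge1$, then $\|G^t\|\le(2tSU)^S$ for all $t\ge1$.*

*Proof.* Write the Schur form of $G$ as $\Delta+J$, with $\Delta$ diagonal and $J$ strictly upper triangular. Then $\|\Delta\|_2\le1$ and $\|J\|_2\le\|G\|_F\le\sqrt S\,U$. In the expansion of $(\Delta+J)^t$, products with $S$ or more factors $J$ vanish. Hence $\|G^t\|_2\le\sum_{j<S}(t\sqrt S\,U)^j\le(2tSU)^{S-1}$. Finally, $\|G^t\|\le\sqrt S\,\|G^t\|_2$. ∎

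## B Proofs of Propositions 2 and 3

**Proposition 2.** Let $\omega$ be the path at the start of a block, and let $\omega'$ be a $Z$-path of length $\ell$ that continues it. Since $|x_j(\omega')|\le\ell L$, Hoeffding's lemma gives
$$\frac{\Psi(\omega\omega')}{\Psi(\omega)}=\Big(\sum_jw_je^{p\,x_j(\omega')}\Big)^{1/p}\le e^{\bar x(\omega')+p\ell^2L^2/2}=e^{\bar x(\omega')+c\ell}.$$
Sum over the continuations that follow $\pi_{\bar x}$. By (H),
$$\sum_{\omega'}\Psi(\omega\omega')\le e^{-2c\ell}\,\Psi(\omega).$$
Since $\Psi=1$ on the empty path, the paths of length $n\ell$ satisfy $\sum_\omega\Psi(\omega)\le e^{-2cn\ell}$.

Every $x\in\mathcal X$ is within $c$ of some $x_j$ in each coordinate. For these paths we therefore have $e^{x(\omega)}\le e^{cn\ell}N^{1/p}\Psi(\omega)$, and so $\sum_\omega e^{x(\omega)}\le N^{1/p}e^{-cn\ell}$. Each of the fewer than $\ell$ remaining steps multiplies the sum by at most $|Z|e^L$. Since $c\le1$, the claim follows. ∎

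**Proposition 3.** Put $F_k=e^{k(k+1)}$ and $D_k=F_k\sum_{t\ge0}C_ke^{-c_kt}\ge1$. Choose integers $T_k\ge1$ such that
$$F_kC_ke^{-c_kT_k}\le2^{-k}/D_{k+1}.$$
Epoch $k$ first runs a fresh copy of $\sigma_k$ for $T_k$ steps. It then runs a fresh copy of $\mathcal L$ until the first $n$ at which that copy's own $n$-step reward is at most $\sqrt n-k$. This may never happen. The copy's cumulative reward is always at least $-k-1$.

(a) Fix an initial state, and let (2) hold for all $k\ge k_0$, where $k_0\ge\theta$. Let $Y_k$ be the cumulative reward when epoch $k$ begins, and put
$$u_k=\mathbb E\big[e^{-\theta Y_k};\ \text{epoch }k\text{ begins}\big].$$
Losses before epoch $k_0$ are bounded by a constant, so $u_{k_0}<\infty$. For $k\ge k_0$, inequality (2) gives $u_{k+1}D_{k+1}\le2^{-k}u_k$. Hence $\sum_{k\ge k_0}u_kD_k<\infty$.

The expected supremum of $e^{-\theta X_t}$ over epoch $k$ is at most $u_kD_k$. So $\mathbb E[\sup_te^{-\theta X_t}]<\infty$, and by Markov's inequality ruin has probability $O(e^{-\theta B})$.

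It remains to check that $\sup_tX_t=\infty$ almost surely. If all epochs begin, then $Y_k\to\infty$ almost surely, because $\sum_ku_k<\infty$. Otherwise some copy of $\mathcal L$ runs forever, and its reward exceeds $\sqrt n-k$ for all $n$.

(b) Under $\mathcal L$, the variable $\inf_n(X_n-\sqrt n)$ is almost surely finite from each of the finitely many states. So the probability that the $k$th copy is started and then stopped tends to zero. Hence the probability that all epochs begin is zero. ∎

## C Proof of Theorem 1

**Part (a).** Assume $\Gamma(\lambda)<\infty$ and take $\theta>\Gamma(\lambda)$. By (3), Lemma 1 applies to $W_\lambda[\theta]$. Start from a state with $h(s)=1$.

For a path $\omega$, let $W(\omega)=\prod_M\mathbb P^\sigma_M[\omega]^{\lambda_M}$. This equals the product of the policy's action probabilities and the weights $W_\lambda(e)$ along $\omega$. For a set $\Omega$ of paths, none a prefix of another, Hölder's inequality gives
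$$W(\Omega)\le\prod_M\mathbb P^\sigma_M[\Omega]^{\lambda_M}\le1.$$

Fix $K>0$. Let $\Omega_t$ be the set of paths stopped at ruin, on reaching level $K$, or at time $t$, whichever comes first. By Lemma 1, the sum
$$\sum_{\omega\in\Omega_t}W(\omega)\,e^{-\theta X(\omega)}\,h(\text{last state of }\omega)$$
is nondecreasing in $t$. It equals $1$ at $t=0$. Every path in $\Omega_t$ has $X(\omega)\ge-B-1$. Separating the paths that reach $K$, we get
$$1\le e^{-\theta K}+e^{\theta(B+1)}\prod_M\Big(1-\mathbb P^\sigma_M[K\text{ is reached before ruin and by time }t]\Big)^{\lambda_M}.$$
As $t\to\infty$, each bracket decreases to a limit that is at most $\psi^\sigma_M(B)$. Now let $K\to\infty$ and $\theta\downarrow\Gamma(\lambda)$.

For a single model with general rewards, the same argument applies with expectations in place of sums. It gives $\psi_M^\sigma(B)\ge e^{-\gamma(M)(B+1)}$.

**Part (b).** Necessity of (1) follows by taking logarithms in (a).

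For sufficiency, assume (1) and fix $k\ge2$. Call a pair $(M,\theta)$ with $M\in\mathcal M$ *admissible* if all nonzero probabilities of $M$ are at least $1/k$, and
$$1/k\le\theta\le k,\qquad(1+1/k)\,\theta\le E(M).$$
A pair with $0<\theta<E(M)$ is admissible for all large $k$. By Proposition 3, it is enough to construct a policy $\sigma_k$ that satisfies (2) for all admissible pairs.

For a nonempty set $Z$ of edges, let $\mathcal X_Z$ consist of the vectors $(\log M(e)-\theta r_e)_{e\in Z}$, where $(M,\theta)$ is admissible and $M$ is positive on $Z$. Let $\mathcal C$ be its closed convex hull, which is compact. We regard $e^x$ as a weight function that vanishes outside $Z$.

*Step 1: $\varrho(e^x)<1$ for all $x\in\mathcal C$.* A finite convex combination $x$ determines a prior $\lambda$ and an average rate $\bar\theta$. By (1), $(1+1/k)\bar\theta\le\Gamma(\lambda)$. Since $e^x\le W_\lambda[\bar\theta]$, the claim for this $x$ follows from (3). If $\mathcal M$ is finite, then $\mathcal X_Z$ is compact, so these combinations exhaust $\mathcal C$.

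Otherwise no model can idle. Let $x$ be a limit of combinations with data $(\lambda_n,\bar\theta_n)$. Pass to a subsequence along which:

- $\bar\theta_n\to\bar\theta>0$;
- the restrictions of $W_{\lambda_n}$ to $Z$ converge to weights $W$, which are positive on $Z$;
- one rule $\pi$ gives a certificate for every $\lambda_n$ at rate $(1+\frac1{2k})\bar\theta_n$.

Then $e^x=W[\bar\theta]$. Suppose that $\rho(W[\bar\theta]_\pi)\ge1$. Choose a strongly connected block $\mathcal B$ with radius at least one, and let $f(\theta)$ be the logarithm of the radius of $W[\theta]_\pi$ on $\mathcal B$. We have
$$f(0)\le0,\qquad f(\bar\theta)\ge0,\qquad f\big((1+\tfrac1{2k})\bar\theta\big)\le0.$$
By convexity, $f$ vanishes on an interval. By analyticity, it vanishes on $\mathbb R$.

Let $Z_{\mathcal B}$ be the edges of $Z$ that follow $\pi$ and have both ends in $\mathcal B$. A cycle of $n$ such edges with total reward $y$ gives $nf(\theta)\ge\text{const}-\theta y$ for all real $\theta$. Hence $y=0$ for every such cycle.

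Moreover, $f(0)=0$ implies that $W_\pi$ is stochastic on $\mathcal B$, so $\sum_{e\in Z_{\mathcal B}}W(e)=|\mathcal B|$. By AM–GM, for large $n$ some model $M$ in the support of $\lambda_n$ has $\sum_{e\in Z_{\mathcal B}}M(e)>|\mathcal B|-1/k$. Its nonzero probabilities are at least $1/k$, so this sum equals $|\mathcal B|$. Thus $\mathcal B$ is a recurrent class of $\pi$ in $M$, with edge set $Z_{\mathcal B}$. Then $M$ can idle, a contradiction.

*Step 2: (H) holds for $\mathcal X_Z$.* Each $x\in\mathcal C$ has a rule $\pi$ and a vector $h\ge\mathbf1$ with $(e^x)_\pi h=h-\mathbf1$. The same pair satisfies $(e^{x'})_\pi h\le h-\frac12\mathbf1$ for all $x'$ near $x$. Take a finite subcover of $\mathcal C$, and let $H$ bound the entries of its vectors $h$.

For every $x\in\mathcal C$, the paths of length $\ell$ under the corresponding rule have total weight at most $H(1-\frac1{2H})^\ell$. So (H) holds with $c=1/(8H)$ and any positive integer $\ell\ge(\log H)/c$.

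Proposition 2 now gives a policy $\sigma_Z$ such that
$$\mathbb E^{\sigma_Z}_{M,s}\big[e^{-\theta X_t};\ \text{the first }t\text{ edges lie in }Z\big]\le Ce^{-ct}\tag{4}$$
for all admissible pairs with $M$ positive on $Z$. If $Z$ or $\mathcal X_Z$ is empty, any policy will do. There are finitely many sets $Z$, so we may use common constants $C\ge1$ and $c>0$.

*Step 3: unknown supports.* The policy $\sigma_k$ maintains the set $Z$ of edges seen so far, initially empty, and runs $\sigma_Z$. When a new edge occurs, it enlarges $Z$ and restarts. The true model is almost surely positive on $Z$ at all times.

There are at most $d$ restarts, where $d$ is the total number of edges. Up to time $t$, there are at most $(t+1)^d$ choices for their times. Each new edge multiplies $e^{-\theta X}$ by at most $e^k$. Applying (4) conditionally between restarts gives
$$\mathbb E^{\sigma_k}_{M,s}[e^{-\theta X_t}]\le(t+1)^d\,(Ce^{k+c})^{d+1}\,e^{-ct}.$$
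This implies (2) with $c_k=c/2$ and a suitable $C_k$. ∎

## D Proof of Proposition 1

Assume $\Gamma(\lambda)<\infty$. Fix $\theta>\Gamma(\lambda)$, put $G=W_\lambda[\theta]$, and take $h$ from Lemma 1. Throughout, $M$ ranges over the support of $\lambda$.

**A model in which no rule gains** For $h(s)>0$ and $e\in\mathrm{Ed}(s,a)$, define
$$Q(e)=\frac{G(e)h(s'_e)}{\sum_{e'\in\mathrm{Ed}(s,a)}G(e')h(s'_{e'})}.$$
The denominator is at least $h(s)$. Hence, whenever $Q(e)>0$, every $M(e)$ is positive and
$$\sum_M\lambda_M\log\frac{Q(e)}{M(e)}+\theta r_e\le\log h(s'_e)-\log h(s).\tag{5}$$
Under $Q$, no action leaves the set $\{h>0\}$. Let $\mathcal B$ be a minimal nonempty subset of it that no action leaves.

A *flow* is a vector $\mu\in[0,\infty)^{\mathcal B\times\mathcal A}$ that satisfies the balance equations
$$\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)\,Q(s'\mid s,a)\qquad\text{for all }s'\in\mathcal B.$$
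Write $|\mu|$ for its total mass, and define the linear functions
$$R(\mu)=\sum_{s,a}\mu(s,a)\,\mathbb E_Q[r\mid s,a],\qquad I_M(\mu)=\sum_{s,a}\mu(s,a)\,\mathrm{KL}\big(Q(\cdot\mid s,a)\,\|\,M(\cdot\mid s,a)\big).$$
Multiply (5) by $\mu(s,a)Q(e)$ and sum. The right side cancels by balance, so
$$\sum_M\lambda_MI_M(\mu)\le-\theta R(\mu).\tag{6}$$
In particular, $R(\mu)\le0$ for every flow.

**Each model has an informative flow** For each $M$ with $\gamma(M)>0$, choose $\theta_M\in(0,\gamma(M))$. Put $\theta_M=0$ for the other models. If $\theta_M>0$, a certificate provides a rule $\pi$, a positive function $g$ and a constant $c_M>0$ such that
$$\sum_{e\in\mathrm{Ed}(s,\pi(s))}M(e)\,e^{-\theta_Mr_e}\,\frac{g(s'_e)}{g(s)}\le e^{-c_M}.$$
For $s\in\mathcal B$, Jensen's inequality then gives
$$\sum_{e\in\mathrm{Ed}(s,\pi(s))}Q(e)\Big(\log\frac{M(e)}{Q(e)}-\theta_Mr_e+\log\frac{g(s'_e)}{g(s)}\Big)\le-c_M.$$
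Let $\mu^M$ be the flow given by a stationary distribution of $\pi$ under $Q$ on $\mathcal B$. Averaging over it yields
$$I_M(\mu^M)\ge-\theta_MR(\mu^M)+c_M|\mu^M|.\tag{7}$$

**One flow serves all models** Choose $\xi>0$ with $\xi\theta_M\le c_M$ whenever $\theta_M>0$. Let $\mathcal P$ be the set of flows with $-R(\mu)+\xi|\mu|=1$. Since $R\le0$, this is a nonempty compact polytope, and every nonzero flow has a positive multiple in it. By (7), $\max_{\mathcal P}I_M\ge\theta_M$ for every $M$.

We next bound its dimension. A linear dependence among the balance equations is a function $\phi$ on $\mathcal B$ with $\phi(s)=\sum_{s'}Q(s'\mid s,a)\phi(s')$ for all $s$ and $a$. No action leaves the set where $\phi$ is maximal, so $\phi$ is constant by the minimality of $\mathcal B$. The equations therefore have rank $|\mathcal B|-1$. The normalization removes one more dimension, so
$$\dim\mathcal P\le|\mathcal B|A-(|\mathcal B|-1)-1=|\mathcal B|(A-1)\le\kappa-1.$$

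Let $\mu^\circ$ be the centroid of $\mathcal P$. Each $I_M$ is linear and nonnegative on $\mathcal P$, so the centroid inequality gives $\theta_M\le\kappa I_M(\mu^\circ)$. By (6),
$$\sum_M\lambda_M\theta_M\le\kappa\sum_M\lambda_MI_M(\mu^\circ)\le-\kappa\theta R(\mu^\circ)\le\kappa\theta.$$
Let $\theta_M\uparrow\gamma(M)$ and $\theta\downarrow\Gamma(\lambda)$. ∎

## E Proofs of Theorems 2 and 3

**Theorem 3.** Call $(M,\theta)$ *valid* if it satisfies the hypotheses of the theorem. The learner replaces each observed reward $r$ by $q(r)=\varepsilon\lfloor r/\varepsilon\rfloor-2\varepsilon$, so that
$$2\varepsilon\le r-q(r)\le3\varepsilon.$$
The rounded rewards lie in a set $\mathcal R\subseteq[-3,1]$ with $|\mathcal R|\le3/\varepsilon$.

Put $U=e^{3\kappa/\varepsilon}$ and $c=\varepsilon^2/4$. Let $\ell$ be the least positive integer with $(6\ell SU)^S\le e^{c\ell}$, and put $\eta=\varepsilon^2/(4\ell U^\ell)$. Both $\ell$ and $\log(1/\eta)$ are bounded by polynomials in $S$, $A$ and $1/\varepsilon$.

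Let $M^q$ be the rounded model. Put $M'=(1-\eta)M^q+\eta\,\mathrm{Unif}$, where $\mathrm{Unif}$ is uniform on $\mathcal S\times\mathcal R$.

*Step 1: every valid pair has $\gamma(M')\ge\kappa\theta$.* Let $\pi$ attain $\varrho(M[\kappa\theta])$. Put $G=M^q[\kappa\theta]_\pi$ and $G'=M'[\kappa\theta]_\pi$. Both matrices have norm at most $U$.

Rounding lowers rewards by at most $3\varepsilon$, so $\rho(G)\le e^{-\varepsilon\kappa\theta}\le e^{-4c}$. Lemma 2, applied to $e^{4c}G$, gives
$$\|G^\ell\|\le(6\ell SU)^Se^{-4c\ell}\le e^{-3c\ell}<1/2.$$
Also $\|G'-G\|\le2\eta U$, so telescoping gives $\|G'^\ell-G^\ell\|\le2\eta\ell U^\ell<1/2$. Hence $\rho(G')<1$, as required.

*Step 2: (H) holds.* Let $Z$ be the set of all edges with rewards in $\mathcal R$. Let $\mathcal X$ consist of the vectors
$$x(e)=\log M'(e)-\theta(r_e+\varepsilon)$$
for valid pairs $(M,\theta)$. Their entries are bounded in absolute value by $L=\log(S|\mathcal R|/\eta)+3/\varepsilon$.

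A convex combination has the form $e^x=e^{-\varepsilon\bar\theta}\,W_\lambda[\bar\theta]$, where $\lambda$ is a prior on the models $M'$ and $\bar\theta\in[\varepsilon,1/\varepsilon]$. Step 1 and Proposition 1 give $\bar\theta\le\Gamma(\lambda)$. So for some rule $\pi$, the matrix $W_\lambda[\bar\theta]_\pi$ has radius at most one and norm at most $U$. By Lemma 2, the paths of length $\ell$ that follow $\pi$ satisfy
$$\sum_\omega e^{x(\omega)}\le(2\ell SU)^Se^{-\varepsilon^2\ell}\le e^{-3c\ell}.$$

*Step 3: the true model.* Run Algorithm 1 on the rounded observations. For a valid pair, we have $M^q\le M'/(1-\eta)$ on every edge. The true reward exceeds the rounded reward by at least $2\varepsilon$. Finally, $-\log(1-\eta)\le\varepsilon^2\le\varepsilon\theta$. Proposition 2 therefore gives
$$\mathbb E_{M,s}[e^{-\theta X_t}]\le(1-\eta)^{-t}e^{-\varepsilon\theta t}\sum_\omega e^{x(\omega)}\le Ce^{-ct},\tag{8}$$
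where
$$\log C\le\frac{\ell L^2}{2c}\,|Z|\log\frac{3L}{c}+\ell\big(L+1+\log|Z|\big),\qquad|Z|\le\frac{3S^2A}{\varepsilon}.$$
Thus $\log C$ is polynomially bounded.

Summing (8) over $t\ge1$ gives $\mathbb E\big[\sum_{t\ge1}e^{-\theta X_t}\big]\le C/c$. Hence $X_t\to\infty$ almost surely, and by Markov's inequality the probability of ruin is at most $(C/c)e^{-\theta B}$. ∎

**Theorem 2.** Let $\sigma_k$ be the policy just constructed for $\varepsilon=1/k$. Fix a model $M$ and a rate $0<\theta<\gamma(M)/\kappa$. The entries of $M[\theta']_\pi$ are log-convex in $\theta'$, so Kingman's theorem and (3) also apply to general rewards. Thus $\varrho(M[\kappa\theta])<1$, and $(M,\theta)$ is valid for all large $k$.

Inequality (8) then supplies hypothesis (2). Proposition 3 gives one policy $\sigma$, independent of $M$, $\theta$ and $B$, with $\psi^\sigma_M(B)=O(e^{-\theta B})$. Letting $\theta\uparrow\gamma(M)/\kappa$ proves achievability. The converse was proved in Section 6. ∎
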